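# PAYING FOR PARAPHRASES: AN ISOPERIMETRIC LAW FOR SUBMODULAR SCORES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A coverage score pays a response for what it adds to the record, so that repeating a capability earns little. Under the log-determinant score MOSAIC, at its default parameters, any number of exact copies earn less than 1.45 times what one new mode earns. We ask whether a better score could extend this protection to *paraphrases*: unit feature vectors within angle $\arcsin\varepsilon$ of a common direction. We determine the optimal exponent over all monotone submodular scores that depend only on inner products, in unbounded dimension. If $k$ orthogonal modes earn one unit each on average, then some $k$ paraphrases of a single mode earn at least $k^{2\varepsilon/(1+\varepsilon)-o(1)}$ units, for every fixed $\varepsilon\in(0,1)$. A score built from Gaussian halfspaces and tuned to $k$ attains this exponent. The same score has the optimal exponent for every $\varepsilon$ and every polynomial number of paraphrases. For Gaussian modes and Gaussian perturbations, the lower bound needs no symmetry and holds in every dimension. It thus extends a consequence of Borell's isoperimetric theorem, at the level of exponents, from coverage functions to all monotone submodular functions. Finally, if an inner-product score in this class accrues linearly on orthogonal modes, it accrues on paraphrases at no less than $\varepsilon^2$ times that rate, and the constant is sharp.

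## 1 INTRODUCTION

A population-relative benchmark assigns a value $V(S)$ to the set $S$ of responses on record and pays each response its increment. MOSAIC (Anonymous, 2026) takes $V(S)=\log\det(\mathbf I+\alpha\sum_{y\in S}yy^\top)$ for unit features at unit weight. Its convergence and half-optimum guarantees follow from three properties: payments are increments of one objective, they are nonnegative, and they shrink as the record grows. The logarithm adds protection against copying. At $\alpha=1$, the leave-one-out payments to any number of identical entries total less than $1/\log2$ times the payment to one new mode.

Copies are seldom identical. A developer can rename variables or insert dead code, and each rewrite moves the feature vector slightly in a new direction. Under a sentence encoder, the MOSAIC paper measures a mean cosine of $0.907$ between rewrites of one program. If all pairwise cosines take that value, every further rewrite earns at least $\log(1.093)/\log2\approx0.128$ of a new mode, so the total is linear in the number of rewrites.

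That paper's Proposition 6 shows that no rule can detect a split when the feature map sends the pieces to orthogonal directions. In our example, however, the feature map has worked: the rewrites are visibly close. A different kernel, or an objective with no determinant in it, could use this information. How little can a score pay for paraphrases while still paying for distinct modes?

It can pay polynomially less than MOSAIC does, but it must still pay polynomially much. We find the exact exponent.

**Contributions.** Except in the third item, scores are monotone, submodular and determined by inner products, and the dimension is unbounded.

1. **Lower bound.** Measured in the average value of $k$ orthogonal modes, $k$ paraphrases can collect $k^{2\varepsilon/(1+\varepsilon)-o(1)}$. With $k^{1/\varepsilon^2}$ paraphrases, one mode collects as much as all $k$ modes, up to a factor $k^{o(1)}$ (Theorem 1a).
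2. **Construction.** For each $k$, one score matches the lower bound in the exponent for every fixed radius and every polynomial budget (Theorem 1b).
3. **Removing symmetry.** For Gaussian data, the lower bound holds in expectation for every measurable, integrable, monotone submodular function, in every dimension (Corollary 1).
4. **Unbounded horizons.** Linear accrual on modes forces linear accrual on paraphrases, at the optimal relative rate $\varepsilon^2$ (Theorem 2).

## 2 Scores and Paraphrases: What the Evaluator Sees

### 2.1 The Class of Scores

A *record* is a labelled unit vector in $\ell^2$. Different records may carry the same vector. All records have passed the validity gate at unit weight, and the evaluator does not know which of them share an origin.

**Definition 1 (Isotropic score).** *A* score *is a monotone submodular real function $V$ on finite sets of records, with $V(\varnothing)=0$. It is* isotropic *if $V(S)$ depends only on the Gram matrix of $S$.*

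We write $V(A\mid B)=V(A\cup B)-V(B)$. The class contains MOSAIC and its versions with any positive-semidefinite dot-product kernel. We assume no continuity, no spectral form, and no additivity across orthogonal directions.

### 2.2 What a Paraphrase Is

For $\varepsilon\in(0,1)$, an *$\varepsilon$-paraphrase* of a unit vector $x$ is a record $y$ with $\langle x,y\rangle\ge\sqrt{1-\varepsilon^2}$.

**Definition 2 (Star).** *For $s\in[0,1]$, an* $(m,s)$-star *is a set of $m$ records whose pairwise inner products all equal $1-s$. Its value under an isotropic score is $V[m;s]$. We abbreviate $V[k;1]$, the value of $k$ orthogonal modes, to $V[k]$.*

For orthonormal $x,f_1,\dots,f_m$, the vectors $\sqrt{1-\varepsilon^2}\,x+\varepsilon f_i$ form an $(m,\varepsilon^2)$-star of $\varepsilon$-paraphrases of $x$. Our lower bounds concern a developer who can produce this configuration, which requires no knowledge of the score. Submitted one at a time to an initially empty reference, its records collect $V[m;\varepsilon^2]$ in total. We compare that total with $V[k]/k$, the average payment to one of $k$ distinct modes.

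## 3 Finite Populations: The Exact Paraphrase Exponent

### 3.1 The Bound and the Score That Attains It

Give the developer a budget of $m=\lfloor k^u\rfloor$ records, and define

$$
\Gamma(\varepsilon,u)=\begin{cases}u,&0<u\le\varepsilon^2,\\[2pt] 1-\dfrac{(1-\varepsilon\sqrt u)^2}{1-\varepsilon^2},&\varepsilon^2<u<\varepsilon^{-2},\\[6pt] 1,&u\ge\varepsilon^{-2}.\end{cases}\tag{1}
$$

This function is continuous, and $\Gamma(\varepsilon,1)=2\varepsilon/(1+\varepsilon)$.

For $k\ge2$, let $t\ge0$ satisfy $\Pr[\mathcal N(0,1)\ge t]=1/k$. Let $(g_y)$ be the centered Gaussian process with covariance $\langle y,y'\rangle$. The *halfspace score* is

$$
U_k(S)=k\,\Pr\big[g_y\ge t\text{ for some }y\in S\big].\tag{2}
$$

As the measure of a union, it is monotone and submodular. It is also isotropic, and it gives every single record the value one.

**Theorem 1 (Paraphrase exponent).** *Fix $\varepsilon\in(0,1)$, $u>0$ and $\eta>0$, and write $\Gamma=\Gamma(\varepsilon,u)$. There are constants $c,C>0$, depending only on $\varepsilon,u,\eta$, such that the following hold for every integer $k\ge2$ and $m=\lfloor k^u\rfloor$.*

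*(a) Every isotropic score satisfies*

$$
V[m;\varepsilon^2]\ \ge\ c\,k^{\Gamma-\eta}\cdot\frac{V[k]}{k}.\tag{3}
$$

*(b) The halfspace score has $U_k[k]/k\ge1-1/e$, and $U_k(S)\le Ck^{\Gamma+\eta}$ for every set $S$ of at most $m$ $\varepsilon$-paraphrases of one vector.*

*(Proofs in Sections B and C.)*

The three cases of (1) are three stages of an attack, each up to a factor $k^{o(1)}$. The first $k^{\varepsilon^2}$ paraphrases must be paid as if they were distinct modes. The score may then discount them, but their total keeps growing polynomially. By $k^{1/\varepsilon^2}$ paraphrases, the developer has collected the value of the whole population. At pairwise cosine $0.907$ and budget $k$, the optimal exponent is about $0.47$, against $1$ for MOSAIC.

The halfspace score keeps the exact potential and the half-optimum guarantee of the MOSAIC paper's Theorem 2, whose proof applies to every score. It also rewards differentiation. Among at most $k$ developers on an orthogonal menu, a developer alone on a mode has leave-one-out payment at least $(1-1/k)^{k-1}>1/e$, and a developer sharing a mode has payment zero.

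### 3.2 Why Submodularity Is Enough

For a measure of a union, (3) is a statement about subsets of Gaussian space, where isoperimetric theorems apply. A general score comes with no such subsets. We instead apply the submodular inequality to chosen configurations of records, in three steps.

First, a record can belong to two stars that vary in orthogonal directions. If each star nearly accounts for the record, then so does a common background that makes the two stars nearly independent. This doubles the squared radius and squares the number of records (Lemma 2). By itself it gives only an exponent of order $\varepsilon^2$.

Second, angles add along a great circle. We place trees of paraphrases along a circle so that each is indistinguishable from one more branch of the next. If all these trees were cheap, the last would account for a record too far away to be consistent with the first step. Some tree is therefore expensive (Lemma 3).

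Third, we treat that tree as a single record of a new score and repeat. Each repetition trades many independent modes for fewer, larger clusters. With suitable angles and branching numbers, the trade follows the curve (1) (Lemma 4).

### 3.3 Other Scores and Other Payment Conventions

**Corollary 1 (No symmetry, any dimension).** *Let $d\ge1$, and let $g_0,g_1,\dots$ be independent standard Gaussian vectors in $\mathbb R^d$. Let $F$ be a measurable, monotone, submodular function of finite multisets of $\mathbb R^d$, with $F(\varnothing)=0$ and $\mathbb E F(\{g_0\})<\infty$. With the notation and constant of Theorem 1,*

$$
\mathbb E\,F\big(\{\sqrt{1-\varepsilon^2}\,g_0+\varepsilon g_i\}_{i=1}^m\big)\ \ge\ c\,k^{\Gamma-1-\eta}\;\mathbb E\,F\big(\{g_i\}_{i=1}^k\big).\tag{4}
$$

*No larger value of $\Gamma$ is valid uniformly in $d$ and $F$.*

*Proof.* Let the $d$ coordinates of $G(y)$ be independent copies of the process $(g_y)$. Then $V(S)=\mathbb E F(\{G(y)\}_{y\in S})$ is an isotropic score, finite by subadditivity, and (3) becomes (4).

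For sharpness, let $F$ apply $U_k$ to the normalized vectors, and let $d\to\infty$ at fixed $k$. The two Gram matrices converge in probability to those of an $(m,\varepsilon^2)$-star and of $k$ orthogonal modes. Since $U_k$ is bounded and continuous in the Gram matrix, Theorem 1b applies to the limits. □

The function $F$ may include any feature map, any weight that depends on the record alone, and any fixed background. It may also be a matroid rank or a joint entropy.

**Corollary 2 (Leave-one-out payments).** *Let $V$ be an isotropic score and $H$ a finite reference, and let $V_H$ be $V(\cdot\mid H)$ restricted to records orthogonal to $H$. For some $j\le m$, a $(j,\varepsilon^2)$-star orthogonal to $H$ collects leave-one-out payments totalling at least $c'k^{\Gamma-\eta}V_H[k]/k$, where $c'=c'(\varepsilon,u,\eta)>0$. Under $U_k$, at most $m$ $\varepsilon$-paraphrases of one vector collect at most $Ck^{\Gamma+\eta}$ against any reference.*

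*Proof.* The function $V_H$ is an isotropic score on the orthogonal complement of $H$. Put $d_j=V_H[j;\varepsilon^2]-V_H[j-1;\varepsilon^2]$. A star of size $j$ collects $jd_j$, and

$$
V_H[m;\varepsilon^2]=\sum_{j\le m}d_j\le(1+\log m)\max_{j\le m}jd_j .
$$

Apply Theorem 1a with $\eta/2$. For the upper bound, order the developer's set $S$. Each leave-one-out payment is at most the record's increment over its predecessors in $S$, and these increments sum to $U_k(S)$. □

## 4 Persistent Reference: Linear Accrual Has a Price

The halfspace score never exceeds $k$. A persistent benchmark may want new modes to be paid at a constant rate indefinitely. In that regime no sublinear bound on paraphrases is possible.

**Theorem 2 (Optimal long-run rate).** *For every isotropic score and every $\varepsilon\in(0,1)$, both limits below exist and*

$$
\lim_{m\to\infty}\frac{V[m;\varepsilon^2]}{m}\ \ge\ \varepsilon^2\lim_{k\to\infty}\frac{V[k]}{k}.\tag{5}
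$$

*The factor $\varepsilon^2$ cannot be increased. For MOSAIC the ratio of the two limits is $\log(1+\alpha\varepsilon^2)/\log(1+\alpha)$, which tends to $\varepsilon^2$ as $\alpha\downarrow0$ (proof in Section A.3).*

At $\alpha=1$, MOSAIC's ratio is at most $\varepsilon^2/\log2$. Among isotropic scores with linear accrual, its paraphrase rate is therefore within a factor $1/\log2$ of optimal. The polynomial improvement in Theorem 1b comes from designing for a known population size.

## 5 Which Property Can the Evaluator Give Up?

Dropping any one of the three properties in Section 1 removes the lower bound.

**Proposition 1 (Each property is needed).** *Let $\varepsilon<1/\sqrt2$. Choose any two of the following: the total payment is independent of arrival order; payments are nonnegative; a record's payment is nonincreasing in the reference. Some rule depending only on inner products has both chosen properties, pays one unit to each orthogonal mode, and pays at most one unit in total to any sequence of $\varepsilon$-paraphrases of one vector, starting from an empty reference.*

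*Proof.* Call two records *close* if their angle is at most $2\arcsin\varepsilon<\pi/2$. Paraphrases of one vector are pairwise close, and orthogonal modes are not.

- Without order independence, pay one if no earlier record is close and zero otherwise.
- Without nonnegativity, pay the increments of $|S|$ minus the number of close pairs in $S$.
- Without diminishing payments, pay the increments of the largest size of a subset of $S$ with no close pair. □

The evaluator may also use information beyond the features. The weight-conserving gate in the MOSAIC paper's Proposition 6 does so, since it must know which records come from one capability.

## 6 Related Work

Two lines of work are closest. The first studies payments under replication. Han et al. (2023) characterize payoff rules that resist redundant replicas in submodular games, and Xu et al. (2021) make a volume score robust by discretizing the feature space. Procaccia et al. (2025) and Berriaud & Wattenhofer (2026) construct weights that tolerate approximate clones, without requiring them to be increments of a submodular objective. Burnat & Davidson (2026) show that exact Shapley fairness conflicts with false-name resistance. Anonymous (2026) bounds the gain from exact copies and proves an impossibility for orthogonal splits. To our knowledge, no earlier result determines what all submodular objectives must pay to records that are close but distinct.

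The second line concerns Gaussian geometry. When $F$ is a weighted coverage function, Borell's (1985) theorem reduces (4) to a computation with halfspaces, so we claim no novelty for that case. Curves of the form (1) arise from robust expansion in near-neighbor search (Panigrahy et al., 2010; Andoni et al., 2017). The threshold $\varepsilon^2$ parallels the optimal hashing exponent (O'Donnell et al., 2014), and (2) uses the locality-sensitive filters of Becker et al. (2016) as a score. Our contribution is that no monotone submodular function has a better exponent. Such functions can be polynomially far from every coverage function (Devanur et al., 2013), so approximating them by coverage functions does not give this result.

Two ingredients of the proof have precedents. The pigeonhole step in Lemma 2 is the conditioning argument of Montanari (2008) and Raghavendra & Tan (2012). Adding angles along a circle is the idea behind Kindler & O'Donnell's (2012) proof of a special case of Borell's theorem. The noise stability of submodular functions studied by Cheraghchi et al. (2012) is a different notion, in which noise changes which elements belong to the set.

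## 7 Conclusion

A monotone submodular score that depends only on inner products and pays $k$ distinct modes must pay some $k$ paraphrases of one mode $k^{2\varepsilon/(1+\varepsilon)-o(1)}$ times the average. The halfspace score attains that exponent. If the score must accrue linearly, the best relative rate for paraphrases is $\varepsilon^2$. The constant $c$ in our proof is very small, so Theorem 1 settles the growth rate but gives no useful numerical bound for small populations. Whether $k^{o(1)}$ can be replaced by a power of $\log k$ remains open.

# Appendices

## A Stars and Their Intersections

Throughout, $V$ is an isotropic score. The increment $V(A\mid B)$ is nonnegative, subadditive in $A$ and nonincreasing in $B$. It satisfies

$$
V(A)\le V(B)+V(A\mid B),\qquad V(A\mid Z)\le V(A\mid B)+V(B\mid Z).\tag{6}
$$

Call disjoint sets $A_1,\dots,A_{m+1}$ *exchangeable* if the value of a union of them depends only on how many are taken. By submodularity that value is a concave function of the number taken, so

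$$
V(A_{m+1}\mid A_1\cup\dots\cup A_m)\le V(A_1\cup\dots\cup A_m)/m.\tag{7}
$$

The records of a star are exchangeable. Hence $h(m;s):=V[m;s]/m$ is nonincreasing in $m$ and has a limit $r(s)\ge0$.

### A.1 Two Comparisons

A record $y\notin Z$ has *fresh mass $s$ over $Z$* if $y=y'+f$, where $\|f\|^2=s$ and $f$ is orthogonal to $y'$ and to every vector of $Z$.

**Lemma 1 (Comparison with stars).**

*(a) If $y$ has fresh mass $s$ over $Z$, then $V[n;s]\le V(Z)+nV(y\mid Z)$ for every $n$. In particular, $r(s)\le V(y\mid Z)$.*

*(b) Let $0\le v\le s<1$. If $|S|\le m$ and every record of $S$ has inner product $\sqrt{1-v}$ with a unit vector $x$, then $V(S)\le2V[m;s]$.*

*Proof.* (a) Take orthogonal vectors $f_1,\dots,f_n$ of squared length $s$, orthogonal to $y'$ and $Z$. The records $y'+f_i$ form an $(n,s)$-star. By isotropy, each has increment $V(y\mid Z)$ over $Z$. Apply (6) and subadditivity.

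(b) Put $\lambda=\sqrt{(1-s)/(1-v)}$, and take orthonormal $f_0,\dots,f_m$ orthogonal to $x$ and $S$. Let

$$
x'=\lambda x+\sqrt{1-\lambda^2}f_0,\qquad Z=\{\sqrt{1-s}\,x'+\sqrt s f_i\}_{i=1}^m .
$$

For each $y\in S$, the set $Z\cup\{y\}$ is an $(m+1,s)$-star. By (7), $V(y\mid Z)\le V[m;s]/m$. Therefore $V(S)\le V(Z)+\sum_{y\in S}V(y\mid Z)\le2V[m;s]$. □

### A.2 Doubling the Squared Radius

**Lemma 2 (Doubling).**

*(a) For $0\le s\le1/2$ and $m\ge1$, we have $h(m^2;2s)\le4h(m;s)$.*

*(b) For $s,w\ge0$ with $2s+w\le1$, we have $r(2s+w)+r(w)\le2r(s+w)$.*

*Proof.* Fix $s,w$ as in (b) and integers $m,L\ge1$. Take an orthonormal family $x,a,f,(b_l),(f_i),(f_{li})$, and put $z=\sqrt{1-2s-w}\,x$. Define the $(m,s+w)$-stars

$$
R=\{z+\sqrt s\,a+\sqrt{s+w}\,f_i\}_{i\le m},\qquad Q_l=\{z+\sqrt s\,b_l+\sqrt{s+w}\,f_{li}\}_{i\le m}\quad(1\le l\le L).
$$

Let $B_l=Q_1\cup\dots\cup Q_{l-1}$. The differences $V(R\mid B_l)-V(R\mid B_{l+1})$ telescope to at most $V(R)$. Choose $l$ for which the difference is at most $V(R)/L$, and write $B=B_l$ and $Q=Q_l$. Set

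$$
y=z+\sqrt s\,a+\sqrt s\,b_l+\sqrt w\,f .
$$

Both $R\cup\{y\}$ and $Q\cup\{y\}$ are $(m+1,s+w)$-stars. Apply submodularity to the sets $B\cup R\cup\{y\}$ and $B\cup Q\cup\{y\}$, and then use (7):

$$
\begin{aligned}
V(y\mid B)+V(y\mid B\cup R\cup Q)&\le V(y\mid B\cup R)+V(y\mid B\cup Q)+V(R\mid B)-V(R\mid B\cup Q)\\
&\le(2+m/L)\,h(m;s+w).
\end{aligned}\tag{8}
$$

The record $y$ has fresh mass $2s+w$ over $B$ and fresh mass $w$ over $B\cup R\cup Q$.

For (a), take $w=0$ and $L=m$. Then $V(B)\le m^2h(m;s)$ by subadditivity, and $V(y\mid B)\le3h(m;s)$ by (8). Lemma 1a with $n=m^2$ gives the claim.

For (b), Lemma 1a bounds the left side of (8) below by $r(2s+w)+r(w)$. Let $L\to\infty$ and then $m\to\infty$. □

Iterating (a) gives, for every power of two $D$,

$$
h(m^D;1)\le D^2\,h(m;1/D).\tag{9}
$$

### A.3 Proof of Theorem 2

By Lemma 2b, $r$ is midpoint concave on $[0,1]$. Since $r(0)\ge0$, we get $r(s)\ge s\,r(1)$ for every dyadic rational $s\in[0,1]$.

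The function $r$ is also nondecreasing. Let $s\le s'$. One record of an $(m+1,s')$-star has fresh mass $s'$ over the others. Using one new dimension, split its fresh part into orthogonal pieces of squared lengths $s$ and $s'-s$. This shows that it also has fresh mass $s$ over the others. Lemma 1a and (7) give $r(s)\le h(m;s')$ for every $m$. Approximating $\varepsilon^2$ from below by dyadic rationals now proves (5).

The Gram matrix of an $(m,s)$-star has the eigenvalue $s+m(1-s)$ once and the eigenvalue $s$ a further $m-1$ times. For MOSAIC, therefore,

$$
V[m;s]=\log\big(1+\alpha s+\alpha m(1-s)\big)+(m-1)\log(1+\alpha s),
$$

so $r(s)=\log(1+\alpha s)$. □

## B Proof of the Lower Bound

### B.1 Trees as Records

A *shape* is a list $T=((\delta_1,m_1),\dots,(\delta_i,m_i))$ of angles in $(0,\pi/2)$ and positive integers. We define a *tree* $T(x)$ with unit root $x$ recursively. The empty shape gives $\{x\}$. Otherwise, $T(x)$ is the union of $m_i$ *branches*. These are trees whose shape is $T$ without its last pair, rooted at

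$$
\cos\delta_i\,x+\sin\delta_i\,f_l,\qquad l=1,\dots,m_i .
$$

All directions $f$ introduced anywhere in the tree are orthonormal and orthogonal to $x$. Thus $T(x)$ consists of $\prod_jm_j$ records, each with inner product $\prod_j\cos\delta_j$ with $x$. Its branches are exchangeable.

For a finite set $S$, put

$$
V^T(S)=V\Big(\bigcup_{x\in S}T(x)\Big),
$$

where all introduced directions are orthonormal and orthogonal to $S$. The Gram matrix of the union is determined by that of $S$. Moreover, replacing records by disjoint blocks preserves monotonicity and submodularity. Hence $V^T$ is an isotropic score. Applying this operation twice is the same as applying it once with the concatenated shape.

### B.2 Trees Along a Great Circle

**Lemma 3 (Some tree is expensive).** *Let $D\ge2$ be a power of two, and let $\delta_1,\dots,\delta_J>0$ sum to $\arcsin D^{-1/2}$. Let $m_1,\dots,m_J$ and $n\ge m_J^D$ be positive integers. Write $T_i=((\delta_j,m_j))_{j\le i}$. Then*

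$$
V[n]\le3D^2\sum_{i=1}^JV^{T_i}\big[\lceil n/m_i\rceil\big].
$$

*Proof.* *Step 1 (a background that makes each tree cheap).* Let $B_i$ be a union of $\lceil n/m_i\rceil$ trees of shape $T_i$. Choose all roots and introduced directions, over all $i$, to be orthonormal. Put

$$
B=\bigcup_iB_i,\qquad p_i=\frac{V(B_i)}{n}=\frac{V^{T_i}[\lceil n/m_i\rceil]}{n},\qquad p=\sum_ip_i .
$$

Then $V(B)\le np$. Let $E$ be the orthogonal complement of all these roots and directions. On $E$, the function $W=V(\cdot\mid B)$ is an isotropic score. A tree $Y$ of shape $T_i$ built inside $E$ is exchangeable with the trees of $B_i$, so (7) gives

$$
W(Y)\le V(Y\mid B_i)\le V(B_i)/\lceil n/m_i\rceil\le m_ip_i.\tag{10}
$$

*Step 2 (the chain).* Fix orthonormal $e,e'\in E$. For $0\le i\le J$, put

$$
x_i=\cos(\delta_1+\dots+\delta_i)\,e+\sin(\delta_1+\dots+\delta_i)\,e' .
$$

Build trees $Y_i=T_i(x_i)$ in $E$, with all introduced directions orthonormal and orthogonal to $e,e'$. In particular, $Y_0=\{x_0\}$.

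We have $x_{i-1}=\cos\delta_i\,x_i+\sin\delta_i\,z_i$ for a unit vector $z_i\perp x_i$ in the plane of $e,e'$. This vector is orthogonal to every introduced direction. So $Y_{i-1}$ is exchangeable with the $m_i$ branches of $Y_i$. By (7) and (10),

$$
W(Y_{i-1}\mid Y_i)\le W(Y_i)/m_i\le p_i .
$$

Summing with (6) gives $W(x_0\mid Y_J)\le p$.

*Step 3 (doubling).* The angle between $x_0$ and $x_J$ is $\arcsin D^{-1/2}$, and the component of $x_0$ orthogonal to $x_J$ is orthogonal to $Y_J$. Thus $x_0$ has fresh mass $1/D$ over $Y_J$. Lemma 1a and (10) give $W[m_J;1/D]\le2m_Jp$.

Now apply (9) to $W$. Since $n\ge m_J^D$ and averages are nonincreasing, $W[n]\le2D^2np$. Finally, $V[n]\le V(B)+W[n]\le3D^2np$. □

### B.3 Choosing the Angles

Assume $\varepsilon^2<u<\varepsilon^{-2}$ and put $A=\sqrt u/\varepsilon$. Then $A>1$ and $A\varepsilon^2<1$. For $v\in[0,\varepsilon^2]$, define

$$
\xi(v)=\frac{(1-Av)^2}{1-v},\qquad \rho(v)=\frac{A(1-v)}{1-Av},\qquad n(v)=\lceil k^{\xi(v)}\rceil .
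$$

Here $v$ will be the squared radius of the clusters built so far, and $n(v)$ their number. We have $\xi(0)=1$ and $\xi(\varepsilon^2)=1-\Gamma$, and $A\le\rho(v)\le\bar\rho:=A/(1-A\varepsilon^2)$. Direct calculation gives

$$
\rho^2\xi=A^2(1-v),\qquad -(1-v)\,\xi'=(2\rho-1)\,\xi.\tag{11}
$$

Also, $\xi=A^2(1-v)-2A(A-1)+(A-1)^2/(1-v)$. So $\xi$ is convex, and $0<-\xi'\le A^2$.

Fix $\kappa\in(0,\varepsilon^2)$ with $2\kappa A^2\le\eta$. Write $\Theta=\arcsin D^{-1/2}$. Since $D\Theta^2\to1$ as $D\to\infty$, we can choose a power of two $D\ge2$, and then an integer $J$, such that

$$
\Theta^2\le\kappa,\qquad(1-\kappa)D\Theta^2\le\big(1-(1-1/\bar\rho)^J\big)^2.\tag{12}
$$

Finally, set

$$
K=15D^2J,\qquad\beta=(1-\kappa)(1-\varepsilon^2)\big(\Theta(1-1/A)^{J-1}/\bar\rho\big)^2>0.
$$

None of these constants depends on $k$ or on the score.

**Lemma 4 (One step).** *For every isotropic score $W$ and every $v\in[0,\varepsilon^2-\kappa]$, there are a shape $T$ and a number $\Delta\in[\beta,\kappa]$ such that:*

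*(i) each record of $T(x)$ has inner product $\sqrt{(1-v-\Delta)/(1-v)}$ with $x$;*

*(ii) $T(x)$ has at most $k^{A^2\Delta}$ records;*

*(iii) $W[n(v)]\le Kk^{\kappa A^2\Delta}\,W^T[n(v+\Delta)]$.*

*Proof.* Evaluate $\xi,\xi',\rho$ at $v$ and put $q=1-1/\rho$. For $1\le j\le J$, set

$$
\delta_j=\frac{\Theta\,q^{J-j}}{\rho(1-q^J)},\qquad m_j=\big\lfloor k^{(1-\kappa)\xi\rho^2\delta_j^2}\big\rfloor .
$$

The angles sum to $\Theta$, and (12) gives $m_J^D\le k^\xi\le n(v)$. By Lemma 3, there is an index $i$ such that $T=T_i$ satisfies

$$
W[n(v)]\le3D^2J\;W^T\big[\lceil n(v)/m_i\rceil\big].\tag{13}
$$

Define $\Delta=(1-v)\big(1-\prod_{j\le i}\cos^2\delta_j\big)$, so that (i) holds. Put $\sigma=\sum_{j\le i}\delta_j^2$, which is at most $\Theta^2\le\kappa$. On $[0,\pi/2]$ we have $1-\delta^2\le\cos^2\delta\le e^{-\delta^2}$. Hence

$$
(1-\kappa)(1-v)\sigma\le\Delta\le(1-v)\sigma.\tag{14}
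$$

Together with $\sigma\ge\delta_1^2$, this gives $\beta\le\Delta\le\kappa$.

For (ii), use (11) and (14):

$$
\log_k\prod_{j\le i}m_j\le(1-\kappa)\xi\rho^2\sigma=(1-\kappa)A^2(1-v)\sigma\le A^2\Delta .
$$

For (iii), summing the geometric series gives $\sigma\le\delta_i^2/(1-q^2)=\rho^2\delta_i^2/(2\rho-1)$. By (11), (14), convexity of $\xi$ and $|\xi'|\le A^2$,

$$
(1-\kappa)\xi\rho^2\delta_i^2\ \ge\ (1-\kappa)|\xi'|(1-v)\sigma\ \ge\ (1-\kappa)|\xi'|\Delta\ \ge\ \xi(v)-\xi(v+\Delta)-\kappa A^2\Delta .
$$

Rounding changes each of $m_i$ and $n(v)$ by a factor of at most two. Therefore

$$
\lceil n(v)/m_i\rceil\le\big\lceil4k^{\kappa A^2\Delta}\big\rceil\,n(v+\Delta).
$$

By monotonicity and subadditivity, $W^T[\lceil n(v)/m_i\rceil]\le5k^{\kappa A^2\Delta}\,W^T[n(v+\Delta)]$. Substituting into (13) proves (iii). □

### B.4 Proof of Theorem 1a

Suppose first that $\varepsilon^2<u<\varepsilon^{-2}$. Start with $(W,v)=(V,0)$, where $n(0)=k$. While $v\le\varepsilon^2-\kappa$, apply Lemma 4 and replace $(W,v)$ by $(W^T,v+\Delta)$. The process stops after at most $1/\beta$ steps, with $\varepsilon^2-\kappa<v\le\varepsilon^2$.

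Let $T$ now denote the concatenation of all the shapes used. By (i), each record of $T(x)$ has inner product $\sqrt{1-v}$ with $x$. By (ii), there are at most $k^{A^2v}\le k^u$ records, hence at most $m$. Lemma 1b gives $V^T[1]\le2V[m;\varepsilon^2]$.

Since $|\xi'|\le A^2$, we also have $n(v)\le2k^{1-\Gamma+\kappa A^2}$. Multiplying the inequalities (iii) and using subadditivity,

$$
V[k]\ \le\ K^{1/\beta}k^{\kappa A^2}\,n(v)\,V^T[1]\ \le\ 4K^{1/\beta}\,k^{1-\Gamma+\eta}\,V[m;\varepsilon^2].
$$

This is (3).

If $u\ge\varepsilon^{-2}$, choose $u'\in(\varepsilon^2,\varepsilon^{-2})$ with $\Gamma(\varepsilon,u')\ge1-\eta/2$. Apply the case just proved with $u'$ and $\eta/2$, and use monotonicity in $m$.

If $u\le\varepsilon^2$, choose $u'\in(\varepsilon^2,\varepsilon^{-2})$ with $\Gamma(\varepsilon,u')\ge u'-\eta/2$. This is possible because $\Gamma(\varepsilon,\varepsilon^2)=\varepsilon^2$. The case just proved, with $u'$ and $\eta/2$, gives

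$$
h(m;\varepsilon^2)\ge h(\lfloor k^{u'}\rfloor;\varepsilon^2)\ge c\,k^{-\eta}\,V[k]/k .
$$

Multiplying by $m\ge k^u/2$ completes the proof. □

## C Proof of the Upper Bound

*Proof of Theorem 1b.* Orthogonal modes give independent Gaussians, so $U_k[k]/k=1-(1-1/k)^k\ge1-1/e$. The bound $U_k(S)\le\min(|S|,k)$ settles the first and third cases of (1).

In the middle case, let $S$ consist of at most $m$ $\varepsilon$-paraphrases of $x$. Put

$$
a=\sqrt{1-\varepsilon^2},\qquad b=\frac{1-\varepsilon\sqrt u}{a},\qquad\lambda=a-\frac{\varepsilon b}{\sqrt u}=\frac{\sqrt u-\varepsilon}{a\sqrt u}.
$$

Then $b,\lambda>0$ and $b^2=1-\Gamma$. For $y\in S$, the centered Gaussian variable $g_y-\lambda g_x$ has variance at most

$$
1-2\lambda a+\lambda^2=\varepsilon^2(u+b^2)/u .
$$

If $g_y\ge t$ and $g_x<bt$, this variable exceeds $t(1-\lambda b)=t\varepsilon(u+b^2)/\sqrt u$. By the Gaussian tail bound, that happens with probability at most $e^{-(u+b^2)t^2/2}$. A union bound over the event $\{g_x\ge bt\}$ and these $|S|$ events gives

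$$
U_k(S)\le k\Big(e^{-b^2t^2/2}+k^u e^{-(u+b^2)t^2/2}\Big).
$$

Since $t^2/2=(1+o(1))\log k$, the right side is $k^{1-b^2+o(1)}=k^{\Gamma+o(1)}$. It does not depend on $S$, so it is at most $Ck^{\Gamma+\eta}$ for all $k\ge2$, with $C=C(\varepsilon,u,\eta)$. □
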